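Claude

*Autonomous unpublished manuscript*

*Note*

# A Direct Proof of Hausdorff Strong Uniqueness in Polyhedral Spaces

Let $X$ be a polyhedral space, that is, $\mathbb R^n$ with a norm of the form

$$\|z\|=\max_{1\le j\le m}E_j^Tz, \tag{1}$$

where $E_1,\dots,E_m\in\mathbb R^n$ are fixed. Let $B$ be an $r\times n$ matrix with rows $B_1,\dots,B_r$. For $c\in\mathbb R^r$, put $K:=\{x\in\mathbb R^n: B_ix\le c_i \text{ for all } i\}$. Only those $c$ for which $K\neq\varnothing$ are considered. We write

$$d(z,K):=\min_{x\in K}\|z-x\|,\qquad P_K(z):=\{x\in K:\|z-x\|=d(z,K)\}$$

for the distance to $K$ and the metric projection onto $K$. The Hausdorff distance between nonempty compact sets $U$ and $V$ is

$$H(U,V):=\max\Big\{\max_{u\in U}d(u,V),\ \max_{v\in V}d(v,U)\Big\}.$$

W. Li [13] proved that $P_K$ is uniformly Hausdorff strongly unique and Lipschitz continuous. His deduction is short because the difficulty lies in Hoffman's theorem on linear inequalities [9], which he quotes. We prove Li's theorem without Hoffman's theorem, duality, separation, or any other result on polyhedra. The only fact needed from analysis is that a continuous function attains its minimum on a nonempty compact set. The idea is that, for a small enough fixed $\beta>0$, any minimizer of $\|z-\cdot\|+\beta\|x-\cdot\|$ on $K$ is already a best approximation to $z$.

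**THEOREM 1** (Li [13]). *There is a constant $\beta>0$, depending only on $B$ and $X$, such that for every $c$ with $K\ne\varnothing$,*

$$\|z-x\|\ge d(z,K)+\beta\, d(x,P_K(z))\qquad\text{for } x\in K,\ z\in X, \tag{2}$$

*and*

$$H(P_K(w),P_K(z))\le\frac2\beta\,\|w-z\|\qquad\text{for } w,z\in X. \tag{3}$$

*Proof.* For $I\subset\{1,\dots,r\}$ and nonempty $J\subset\{1,\dots,m\}$, consider the system

$$B_iu\le0\quad(i\in I),\qquad E_j^Tu>0\quad(j\in J). \tag{4}$$

There are finitely many such systems. Pick one solution $u$ of each solvable one, and take $\beta>0$ so small that each chosen solution satisfies

$$E_j^Tu>\beta\|u\|\qquad(j\in J). \tag{5}$$

This choice involves only $B$ and the norm.

Given $x\in K$ and $z\in X$, let $y$ minimize

$$\varphi(v):=\|z-v\|+\beta\|x-v\|$$

on $K$. Such a point exists because $K$ is closed and $\varphi$ is continuous and tends to infinity with $\|v\|$. We claim that $y\in P_K(z)$.

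Otherwise some $p\in K$ is closer to $z$ than $y$ is. Put

$$I:=\{i:B_iy=c_i\},\qquad J:=\{j:E_j^T(z-y)=\|z-y\|\}.$$

Then $p-y$ solves (4), since $B_ip\le B_iy$ for $i\in I$ and $E_j^T(z-p)\le\|z-p\|<E_j^T(z-y)$ for $j\in J$. Let $u$ be the solution chosen for this system. For small $t>0$ and all $i$ and $j$,

$$B_i(y+tu)\le c_i,\qquad E_j^T(z-y-tu)<\|z-y\|-\beta t\|u\|.$$

Indeed, for $i\in I$ and $j\in J$ this follows from (4) and (5), and the remaining inequalities hold strictly at $t=0$. So the step from $y$ to $y+tu$ stays in $K$ and, by (1), lowers the first term of $\varphi$ by more than $\beta t\|u\|$. It raises the second term by at most $\beta t\|u\|$. This contradicts the choice of $y$.

Hence $y\in P_K(z)$, and (2) follows:

$$\|z-x\|=\varphi(x)\ge\varphi(y)=d(z,K)+\beta\|x-y\|\ge d(z,K)+\beta\,d(x,P_K(z)).$$

Finally, for $x\in P_K(w)$, (2) and the triangle inequality give

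$$\beta\,d(x,P_K(z))\le\|z-x\|-d(z,K)\le\|z-w\|+d(w,K)-d(z,K)\le2\|z-w\|.$$

Interchanging $w$ and $z$ yields (3). ∎

*Remarks.* Before [13], the theorem was known when $K$ is a subspace [6], and (2) was known when $P_K(z)$ is a singleton [12]. The passage from (2) to (3) is Cheney's argument [4, p. 82], which Li also uses. The new part here is the proof of (2).

That proof should be compared with Li's reduction together with a proof of Hoffman's theorem. Hoffman's own argument [9] uses Euclidean nearest points, the cones generated by active constraints, and compactness. Other proofs use convex duality [3] or decompositions into circuits [5]. The shortest route known to us, and the closest to ours, is the variational one of Ioffe [10] and of Azé and Corvellec [1]; see also [11]. Along that route, (2) takes four steps:

1. Describe $P_K(z)$ by a linear system, estimate the residual of $x$ in that system, and change norms.
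2. Use Ekeland's principle [7] to reduce the error bound for the system to a lower bound on the slope of the residual.
3. Use subdifferential calculus and separation to express the slope as the distance from the origin to a convex set formed from the active constraints.
4. Observe that only finitely many such sets occur, and that none contains the origin.

Our proof omits the first step and replaces the second by a single minimization. It also omits the third, because the slope never has to be computed: the better point $p$ shows that (4) is solvable, and any one solution, fixed in advance, then suffices. The finiteness in the fourth step is retained.

The individual ingredients have precedents. Adding a small multiple of the distance to the objective is the idea of Ekeland's principle, and Hiriart-Urruty [8] proved a finite-dimensional form of that principle by one minimization of this kind. Mangasarian and Meyer [14] showed that suitable small perturbations of the objective of a linear program leave one of its solutions optimal. Peña, Vera, and Zuluaga [15] describe the best Hoffman constant through a finite family of solvable systems like (4), using tangent cones of polyhedral set-valued mappings. Our contribution is to combine these ideas in a direct argument that needs none of the accompanying theory.

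Although it is not needed for Theorem 1, we note that the argument gives the best constant in (2) when the solutions of (4) are chosen optimally. Formulas of this type for Hoffman's constant appear in [1, 15]. Let $\mathcal F$ be the set of pairs $(I,J)$ for which (4) is solvable and $J=\{j:E_j^Tw=\|w\|\}$ for some $w\ne0$. This set is nonempty, since $u=w$ solves (4) when $I=\varnothing$. Define

$$\rho(I,J):=\max\Big\{\min_{j\in J}E_j^Tu:\ \|u\|\le1,\ B_iu\le0\text{ for }i\in I\Big\},\qquad \beta^*:=\min_{(I,J)\in\mathcal F}\rho(I,J)>0.$$

**PROPOSITION 2.** *The largest $\beta$ for which (2) holds simultaneously for all $c$ with $K\neq\varnothing$ is $\beta^*$.*

*Proof.* The proof of (2) uses only pairs in $\mathcal F$, because $z-y\neq0$ when a closer point $p$ exists. For these pairs, the vectors attaining $\rho(I,J)$ satisfy (4) and (5) whenever $0<\beta<\beta^*$. Thus (2) holds for all such $\beta$, and therefore for $\beta^*$.

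Conversely, suppose that (2) holds with some $\beta>0$ for all admissible $c$. Let $(I,J)\in\mathcal F$, with associated vector $w$. Take $x=0$ and $z=w$, and set $c_i=0$ for $i\in I$ and $c_i=1$ otherwise. A small positive multiple of a solution of (4) lies in $K$ and is closer to $z$ than $0$ is, so $0\notin P_K(z)$. Let $p\ne0$ be a point of $P_K(z)$ of least norm. Then $B_ip\le0$ for $i\in I$, and by (2),

$$E_j^Tp=\|z\|-E_j^T(z-p)\ge\|z\|-d(z,K)\ge\beta\|p\|\qquad(j\in J).$$

The vector $p/\|p\|$ shows that $\rho(I,J)\ge\beta$. Hence $\beta\le\beta^*$. ∎

The method also applies to a more general minimization problem. Let $\|\cdot\|$ now be any norm on $\mathbb R^n$, let the vectors $E_j$ be arbitrary, and put

$$f(v):=\max_{1\le j\le m}(a_j-E_j^Tv).$$

Suppose that $f$ attains its minimum $f_{\min}$ on $K$, and let $S$ be the set of minimizers. Repeat the proof of (2) with $\varphi(v):=f(v)+\beta\|x-v\|$ and $J:=\{j:a_j-E_j^Ty=f(y)\}$. Since $f\ge f_{\min}$ on $K$, the function $\varphi$ again has a minimizer $y$ on $K$, and the same step shows that $y\in S$. Therefore

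$$f(x)-f_{\min}\ge\beta\,d(x,S)\qquad\text{for } x\in K, \tag{6}$$

with $\beta>0$ independent of $c$ and the $a_j$. In the language of optimization, $S$ is a set of weak sharp minima [2].

For linear $f$, (6) is the estimate of Mangasarian and Meyer [14]. For a consistent system $Av\le b$, take $K=\mathbb R^n$ and $f(v)=\max\{0,\max_i(Av-b)_i\}$. Then (6) is Hoffman's theorem, which is thus obtained as a by-product of the argument.
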